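\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\rr}{\boldsymbol{r}}

\title{Worst-Case Decoding of Union-Free Codes Is as Hard as Set Cover on a Logarithmic Universe}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Union-free codes identify up to $d$ defectives among $n$ samples by non-adaptive tests, but the general way to decode them is an exhaustive search in about $n^d$ steps. We give unconditional reductions that show how little the union-free property helps in the worst case. For every fixed $d\ge2$, decoding union-free codes of arbitrary positive rate has exactly the same randomized time exponent as finding $d$ out of $n$ sets that cover a universe of size $O(\log n)$. So this exponent equals $d$ if and only if the $d$-orthogonal vectors hypothesis holds in logarithmic dimension. Codes with only $O(d^2\log n)$ tests are, up to a factor $n^{\eps d}$, still as hard as approximate covering. If 3-SAT with $s$ clauses needs randomized time $2^{s^{1-o(1)}}$, these short codes cannot be decoded in time $2^{\mathrm{poly}(d)}n^{d^{1-\gamma}}$ for any $\gamma>0$. Finally, when $d$ may grow, all explicit families of union-free codes have polynomial-time decoders if and only if $\mathrm P=\mathrm{UP}$.
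\end{abstract}

\section{Introduction}\label{sec::intro}
Group testing goes back to Dorfman~\cite{Dor}. A few of $n$ samples are defective, and a test on a pool of samples tells whether the pool contains a defective. We work in the combinatorial non-adaptive model: $t$ pools are fixed in advance, and every set of at most $d$ defectives must be recovered.

The designs that solve this problem are the \textit{union-free codes} of Kautz and Singleton~\cite{KS}. The shortest known ones have $t=O(d^2\log n)$, and for large $n$ one needs $t=\Omega(d^2\log n/\log d)$~\cite{DR}. Exhaustive search decodes any such code in time $O(tn^d)$.

Much faster decoders are known for codes with extra structure. Time $O(tn)$ suffices for disjunctive codes~\cite{KS}, for strongly separable matrices~\cite{Fan}, and for Vorobyev's \textit{union-free codes with fast decoding}~\cite{Vor}, in which an outcome covers at most $n^{1/d}$ columns. Special designs admit sublinear time~\cite{INR,CN}. This work rests on the belief that the union-free property alone is not enough for fast decoding. Goshkoder, Polyanskii and Vorobyev~\cite{GPV} point out that it is unknown whether exhaustive search can be improved in general.

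Decoding is a special case of set cover, and Du and Ko~\cite{DK} proved completeness results for several problems about unrestricted systems of tests. But a decoder is promised that \emph{all} of the roughly $n^d$ unions are distinct. The usual hard instances of set cover do not keep this promise, even after one solution has been isolated.

In this paper we build hard instances that keep it.
\begin{enumerate}
\item For every fixed $d$, decoding codes with $O(\log n)$ tests has the same randomized time exponent as set cover with $d$ sets on $O(\log n)$ points (Theorem~\ref{th::exponent}). The constants in $O(\log n)$ are arbitrary here.
\item For all $\delta,\eps>0$ there is a constant $K$, independent of $d$, such that decoding codes with $Kd^2\log n$ tests is, up to a factor $n^{\eps d}$, at least as hard as covering all but a $\delta$ fraction of a universe that $d$ sets can cover (Theorem~\ref{th::short}).
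\item Inverting an injective circuit reduces to decoding one fixed code with $O(d^2\log n)$ tests (Theorem~\ref{th::circuit}). Under the hypotheses stated in Corollary~\ref{cor}, this gives the exponent $d^{1-o(1)}$ for such codes.
\item All explicit families, with $d$ allowed to grow, have polynomial-time decoders if and only if $\mathrm P=\mathrm{UP}$ (Theorem~\ref{th::up}).
\end{enumerate}
The four theorems are unconditional, while every lower bound on running time drawn from them is conditional. A refutation of the Exponential Time Hypothesis has recently been announced~\cite{OAI,SH}, so we assume neither that hypothesis nor its strong or gap versions.

We borrow several tools. Random isolation is an idea of Valiant and Vazirani~\cite{VV}. Splitting an instance into $d$ lists follows~\cite{Wil,PW}. Lemma~\ref{lem::gap} is a form of the distributed PCP of~\cite{ARW,Rub,KLM}, and testing shared labels with error-correcting codes also appears in~\cite{KLM}. Our contribution is the passage from such instances to union-free codes, and especially to short ones.

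Section~\ref{sec::notation} contains definitions and two simple tools. Section~\ref{sec::one} constructs short codes with one hard outcome. Section~\ref{sec::exponent} proves the equality of exponents, and Section~\ref{sec::circuit} treats circuits and fixed codes. Open questions are collected in Section~\ref{sec::conclusion}.

\section{Preliminaries}\label{sec::notation}
Logarithms are binary, $[n]=\{1,\dots,n\}$, and $h$ is the binary entropy. All matrices are binary. The \textit{sum} of a set of columns is their coordinatewise OR, and the empty sum is zero. A vector \textit{covers} a column if it has a one wherever the column does. Equal columns in different positions count as different.

\begin{definition}
A $t\times n$ matrix is a $d$-union-free code if distinct sets of at most $d$ columns have distinct sums. These sums are called outcomes. A set of columns is closed if its sum covers no column outside the set. A matrix with $n>d$ is a $d$-disjunctive code if all sets of at most $d$ columns are closed.
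\end{definition}

\begin{proposition}\label{pr::criterion}
Let $\E$ be a family of $d$-element sets of columns with distinct sums. If every other set of at most $d$ columns is closed, then the matrix is $d$-union-free.
\end{proposition}
\begin{proof}
Suppose that $S\ne S'$ have size at most $d$ and equal sums. One of them, say $S$, is not in $\E$. It is closed, so $S'\subsetneq S$. Then $|S'|<d$, so $S'$ is closed as well, and $S\subseteq S'$. This is a contradiction.
\end{proof}

The block-diagonal matrix formed by two $d$-union-free codes is $d$-union-free, since each block can be decoded separately. We call it their \textit{direct sum}.

A \textit{decoder} for a class of codes is a randomized RAM algorithm. Given $d$, a $d$-union-free code from the class and an outcome, it returns the defective set with probability at least $2/3$. Nothing is required on other inputs. Our reductions stop the decoder when its time bound runs out and check its answer.

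For a set $S$ of columns, let $z(S)$ be the number of zeros in its sum. A \textit{$d$-cover} is a set $S$ with $|S|\le d$ and $z(S)=0$.

We often divide columns into \textit{parts} $V_1,\dots,V_d$. A \textit{transversal} consists of one element from each part. An \textit{indicator row} of $V_i$ has ones exactly in the columns of $V_i$. For $\beta\in\mathbb Z_{\ge0}^d$, \textit{thinning by $\beta$} lets each element of $V_i$ survive independently with probability $2^{-\beta_i}$. A transversal survives if all its elements do. Put $|\beta|=\sum_i\beta_i$.

\begin{lemma}\label{lem::thin}
Let $b$ be an integer with $|V_i|\le2^b$ for all $i$, and let $Y$ be a nonempty set of transversals.

(a) There is $\beta\in\{0,\dots,b\}^d$ with
$$|\beta|\ge\log|Y|-d\log(2b+2)$$
such that some member of $Y$ survives thinning by $\beta$ with probability at least $2^{-d}$.

(b) If $\beta$ is uniform in $[b+1]^d$, then exactly one member of $Y$ survives with probability at least $(6b+6)^{-d}$.
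\end{lemma}
\begin{proof}
(a) We use induction on $d$, the case $d=0$ being trivial. The degree of a prefix of length $d-1$ is the number of its extensions in $Y$. For some $\beta_d\in\{0,\dots,b\}$, the prefixes with degree in $[2^{\beta_d},2^{\beta_d+1})$ account for at least $|Y|/(b+1)$ members of $Y$. There are at least $2^{-\beta_d}|Y|/(2b+2)$ such prefixes, and we apply the induction hypothesis to them. Given that one of them survives, one of its extensions survives with probability at least $1-1/e>1/2$.

(b) Expose the parts in order. Suppose that exactly one prefix of length $i-1$ has survived, and that it has $q$ continuations in $V_i$ that are prefixes of members of $Y$. With probability $1/(b+1)$ we have $q<2^{\beta_i}\le2q$. In that case exactly one continuation survives with probability $q2^{-\beta_i}(1-2^{-\beta_i})^{q-1}\ge1/(2e)>1/6$.
\end{proof}

\section{Union-free Codes with One Hard Outcome}\label{sec::one}
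Changing zeros to ones never destroys a cover. On the other hand, random ones placed in the rows that a set fails to cover reveal the set. This gives our basic construction.

\begin{lemma}\label{lem::noise}
Let $\lambda>0$, and let a matrix with $u$ rows and $N$ columns have exactly one $d$-cover $D$, with $|D|=d$. Suppose that for every $v\ge1$ at most $2^{\lambda v}/N$ sets $S$ satisfy $|S|\le d$ and $z(S)=v$. Repeat each row $\lceil2\lambda+4\rceil(d+1)$ times, and then change each zero to one independently with probability $1/(d+1)$. With probability at least $2/3$ the result is a $d$-union-free code in which $D$ has the all-one outcome.
\end{lemma}
\begin{proof}
Fix $S$ with $|S|\le d$ and $z(S)=v\ge1$, and a column $x\notin S$. Consider any copy of one of the $v$ rows on which $S$ vanishes. After the change, $S$ is still zero and $x$ is one in this row with probability at least
$$\frac1{d+1}\Big(1-\frac1{d+1}\Big)^d\ge\frac1{e(d+1)}.$$
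So the new sum of $S$ covers $x$ with probability at most $\exp(-(2\lambda+4)v/e)\le2^{-(\lambda+2)v}$. Summing over $S$ and $x$ gives at most $\sum_{v\ge1}4^{-v}=1/3$. Now apply Proposition~\ref{pr::criterion} with $\E=\{D\}$.
\end{proof}

To obtain $O(d^2\log n)$ tests we need $u=O(d\log n)$ and a value of $\lambda$ that does not depend on $d$. So it is not enough to make the cover unique. Near-covers must be scarce at every level $v$ at once. The next proof achieves this by choosing the thinning that maximizes a suitable potential.

\begin{theorem}\label{th::short}
For all $\delta,\eps\in(0,1)$ there is $K=K(\delta,\eps)$ such that the following holds for every fixed $d\ge2$ and $\alpha\ge1$. Suppose that $d$-union-free codes with $t\le Kd^2\log n$ have a decoder with running time $O(n^\alpha)$. Then, given random access to a matrix with $n$ columns that has a $d$-cover, one can find, in time $O(n^{\alpha+\eps d})$ and with probability at least $2/3$, at most $d$ columns whose sum vanishes on at most a $\delta$ fraction of the rows.
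\end{theorem}
\begin{proof}
By repeating columns we may assume that $n=2^b$. Put $m=db$ and let $b\to\infty$. Put $c=\lceil8/\delta\rceil$, and choose $\Lambda\ge1+1/\eps$ so large that $c\,h(1/(c\Lambda))\le\eps$. These constants do not depend on $d$.

Sample $u=cm$ rows with replacement. A set that vanishes on more than a $\delta$ fraction of all rows has at least $8m$ zeros in the sample on average. By the Chernoff bound it has at most $m$ zeros with probability at most $e^{-m}$. There are at most $2^m$ nonempty sets of size at most $d$. So with probability $1-o(1)$, every such set with at most $m$ zeros in the sample is an acceptable answer. We keep only the sampled rows and describe one random trial that looks for such a set.

\textbf{Step 1: heavy columns.} Fix a $d$-cover $D$. While some column of $D$ has more than $cb/\eps$ ones in the remaining rows, select it and delete the rows where it is one. The number $g$ of selected columns is less than $\eps d$. The trial guesses them, and is right with probability at least $n^{-\eps d}/d$.

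For $i\le g$ let $V_i$ consist of the $i$-th selected column. For $i>g$ let $V_i$ be a copy of the set of all columns with at most $cb/\eps$ ones in the remaining rows. Now every column in every part has at most $cb/\eps$ ones, and some transversal has $z=0$.

\textbf{Step 2: making near-covers scarce.} For an integer $w\ge0$, let $P(\beta,w)$ be the probability that some transversal with $z\le w$ survives thinning by $\beta$. Define
$$\Phi(\beta,w)=|\beta|-\Lambda w+\Lambda\log P(\beta,w).$$
Every part must keep an element, so $P(\beta,w)\le\prod_i\min(1,2^{b-\beta_i})$. Hence $|\beta|\le m-\log P(\beta,w)$ and
$$\Phi(\beta,w)\le m-\Lambda w+(\Lambda-1)\log P(\beta,w).$$
Since $\Phi(0,0)=0$, the function $\Phi$ attains its maximum. Fix a maximizer $(\beta,w)$ and put $P=P(\beta,w)$. Then
$$w\le m/\Lambda,\qquad P\ge2^{-\eps m},\qquad|\beta|\le2m.$$
The trial guesses $\beta$, which succeeds with probability $(2m+1)^{-d}$, and thins by it. Put
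$$\eta=\Lambda\log(2u+2)+(\Lambda+1)d\log(2b+2)+1=o(b).$$

We claim that for every $v\in\{0,\dots,u\}$, the probability that more than $2^{\Lambda v+\eta}$ transversals with $z\le w+v$ survive is less than $P/(2u+2)$. Suppose that this fails for some $v$. Whenever so many survive, apply Lemma~\ref{lem::thin}(a) to them. It gives $\beta'\in\{0,\dots,b\}^d$ with
$$|\beta'|\ge\Lambda v+\eta-d\log(2b+2).$$
One value of $\beta'$ occurs with conditional probability at least $(b+1)^{-d}$. Thinning by $\beta$ and then by $\beta'$ is the same as thinning by $\beta+\beta'$. Therefore
$$P(\beta+\beta',w+v)\ge\frac P{(2u+2)(2b+2)^d}.$$
These two inequalities give $\Phi(\beta+\beta',w+v)\ge\Phi(\beta,w)+1$, contrary to the choice of $(\beta,w)$. The claim is proved.

Thus, with probability at least $P/2$, some transversal $D^*$ with $z(D^*)\le w$ survives and none of the $u+1$ events in the claim occurs.

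\textbf{Step 3: isolation.} Guess the rows on which $D^*$ vanishes and delete them. There are at most $m/\Lambda$ of these rows, so by the choice of $\Lambda$ the guess is right with probability at least $2^{-\eps m}$. From now on $z$ refers to the remaining rows. Then $z(D^*)=0$, and for every $v\ge0$
\begin{equation}\label{eq::count}
\#\{\text{surviving transversals with }z\le v\}\le2^{\Lambda v+\eta}.
\end{equation}

Thin once more, keeping each element with probability $2^{-\lceil\eps b\rceil}$. The transversal $D^*$ survives with probability at least $2^{-\eps m-d}$. Given this, any other transversal survives with probability at most $2^{-\eps b}$. Put $v_0=\eps b/(2\Lambda)$. By~\eqref{eq::count}, with conditional probability $1-o(1)$ the only surviving transversal with $z\le v_0$ is $D^*$.

\textbf{Step 4: the code.} Form a matrix $B$ from the surviving columns of all parts. Add $b$ indicator rows for every part, and then add zero columns until there are $N=dn$ columns. The matrix has at most $(c+1)m$ rows.

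Let $S$ be a set of at most $d$ columns whose sum has $v$ zeros in $B$. If $S$ misses $j$ parts, then $v\ge jb$. If $v\le v_0$, then $j=0$, so $S$ is a surviving transversal, and hence $S=D^*$. In particular, $D^*$ is the only $d$-cover.

Now let $v>v_0$. Choose one column of $S$ in each part that it meets, and use $D^*$ to complete these columns to a surviving transversal $T$. At most $j$ columns of $S$ are left over. By Step 1,
$$z(T)\le v+jcb/\eps\le(1+c/\eps)v.$$
The set $S$ is determined by $T$, the missed parts and the leftover columns. By~\eqref{eq::count}, the number of such sets is at most
$$2^{\Lambda(1+c/\eps)v+\eta}\cdot2^d\cdot(N+1)^{v/b}.$$
For large $b$ we have $N+1\le2^{2b}$ and $\eta+d+\log N\le2b\le4\Lambda v/\eps$. So this number is at most $2^{\lambda v}/N$, where
$$\lambda=\Lambda(1+c/\eps)+2+4\Lambda/\eps.$$

With probability at least $2/3$, Lemma~\ref{lem::noise} now gives a $d$-union-free code with at most
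$$\lceil2\lambda+4\rceil(d+1)(c+1)db\le Kd^2\log N$$
rows, where $K$ depends only on $\delta$ and $\eps$. Decoding the all-one outcome returns $D^*$. This set contains the columns selected in Step 1, so it has at most $w\le m$ zeros in the whole sample.

A trial takes time $n^{\alpha+o(1)}$ and succeeds with probability at least $n^{-4\eps d-o(1)}$. We repeat it $n^{4\eps d+o(1)}$ times and check each answer on the sample. Replacing $\eps$ by $\eps/5$ completes the proof.
\end{proof}

In the codes just constructed, every set of at most $d$ columns except $D^*$ is closed. Thus a single exception to the disjunctive property already carries the whole difficulty.

\section{Decoding Exponent for Every $d$}\label{sec::exponent}
\begin{definition}
Let $\theta_{UF}(d)$ be the infimum of all $\alpha\ge1$ such that, for every $c$, the $d$-union-free codes with $t\le c\log n$ have a decoder with running time $O(n^\alpha)$. Define $\theta_{SC}(d)$ in the same way for randomized algorithms that find a $d$-cover, if there is one, in a matrix with $n$ columns and at most $c\log n$ rows.
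\end{definition}

Both exponents are at most $d$. Complementing the entries turns a cover into vectors whose coordinatewise product is zero. So the statement $\theta_{SC}(d)=d$ is the randomized \textit{$d$-orthogonal vectors hypothesis} in logarithmic dimension. It was originally derived from the Strong Exponential Time Hypothesis~\cite{Wil,PW}. It has lost that support, but we know of no refutation.

For each fixed $c$ a small saving is possible. For $d=2$ the algorithm of~\cite{AWY} runs in time $n^{2-1/O(\log c)}$. The exponents above ask for a saving that does not vanish as $c$ grows.

\begin{theorem}\label{th::exponent}
For every $d\ge2$,
$$\theta_{UF}(d)=\theta_{SC}(d).$$
\end{theorem}

We need a reduction from exact to approximate covering. The method is that of Rubinstein~\cite{Rub} and of Karthik, Laekhanukit and Manurangsi~\cite{KLM}. We prove the form that we use.

\begin{lemma}\label{lem::gap}
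For all $d\ge2$ and $c,\eps>0$ there is $\delta>0$ with the following property. From a matrix $A$ with $n$ columns and at most $c\log n$ rows one can compute, in time $n^{1+\eps+o(1)}$, a list of $O(n^\eps)$ matrices. Each has $dn$ columns, labelled by columns of $A$, and
\begin{enumerate}
\item if $A$ has a $d$-cover, then so does some listed matrix;
\item if at most $d$ columns of a listed matrix vanish together on at most a $\delta$ fraction of its rows, then their labels form a $d$-cover of $A$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $p>8d$ be a prime. After adding all-one rows, split the rows of $A$ into $p-1$ groups of size $k=\lceil c\log n/(p-1)\rceil$.

We use the Garcia--Stichtenoth tower~\cite{GS}. For every $j\ge1$ it contains a function field over $\F_{p^2}$ of genus at most $p^j$, with a rational place $P_\infty$ and at least $(p-1)p^j$ other rational places. The evaluations of a basis of the Riemann--Roch space $\mathcal L(aP_\infty)$ at these places can be computed in polynomial time~\cite{Shum}.

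Take the least $j$ with $(p-1)p^j\ge4dk$. For large $k$ we have $p^j\le8dk$. Put $a=k+2p^j$ and $L=2da$. Then $L\le(p-1)p^j$ and $L\le33d^2k$. Fix $L$ rational places other than $P_\infty$. By the Riemann--Roch theorem, functions in $\mathcal L(aP_\infty)$ take arbitrary values at the first $k$ places. Distinct functions in $\mathcal L(daP_\infty)$ differ in at least $L-da=L/2$ places.

For a column $x$ and a group $\tau$, choose $f_{x,\tau}\in\mathcal L(aP_\infty)$ whose first $k$ values are the complemented entries of $x$ in that group. For columns $x_1,\dots,x_d$ put
$$F=\sum_{\tau=1}^{p-1}\prod_{i=1}^df_{x_i,\tau}\in\mathcal L(daP_\infty).$$
For $\pi\le k$, the value of $F$ at the $\pi$-th place counts, modulo $p$, the groups whose $\pi$-th row is uncovered. This count is less than $p$. So the columns form a cover if and only if $F$ vanishes at the first $k$ places.

We list one matrix for every $\mu\in\mathcal L(daP_\infty)$ that vanishes at these places. Its $i$-th part consists of the pairs $(i,x)$, where $x$ is a column of $A$. It has a row for every place $\pi\in[L]$ and every array $(y_{i\tau})$ over $\F_{p^2}$ with $\sum_\tau\prod_iy_{i\tau}\ne\mu(\pi)$. The entry of $(i,x)$ in this row is zero if and only if $f_{x,\tau}(\pi)=y_{i\tau}$ for all $\tau$. We also add $L$ indicator rows for each part.

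For a transversal, $z$ is the number of places where $F$ and $\mu$ differ. So either $F=\mu$ and $z=0$, or $z\ge L/2$. Any other set of at most $d$ columns misses a part and has $z\ge L$. There are at most $L(p^{2dp}+d)$ rows, so both properties hold with $\delta=1/(3p^{2dp}+3d)$. The number of matrices is at most
$$p^{2L}=O\big(n^{66d^2c\log p/(p-1)}\big),$$
which is $O(n^\eps)$ for a large enough constant $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th::exponent}]
To decode an outcome $\rr$, replace the columns that it does not cover by zero columns, and delete the rows where $\rr$ is zero. The nonzero columns of any $d$-cover of this matrix form the defective set. Hence $\theta_{UF}(d)\le\theta_{SC}(d)$.

Conversely, fix $\alpha>\theta_{UF}(d)$, $c>0$ and $\eps\in(0,1)$. Given a matrix $A$, apply Lemma~\ref{lem::gap}. Then apply Theorem~\ref{th::short}, with parameters $\delta$ and $\eps/d$, to each listed matrix. The required decoder exists because $Kd^2$ is a constant. If $A$ has a $d$-cover, we find one in time $O(n^{\alpha+2\eps})$. Hence $\theta_{SC}(d)\le\alpha+2\eps$.
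\end{proof}

\section{Union-free Codes from Circuits}\label{sec::circuit}
A decoder built for one of the codes above could store the answer to its only hard outcome. We now construct codes in which every value of a given injective function appears as an outcome. Near-covers can then be plentiful, so Lemma~\ref{lem::noise} must be replaced by a more structured construction.

\begin{definition}
An agreement system over $\F=\F_{2^\ell}$ consists of parts $V_1,\dots,V_d$ and a list of links. A link joins two different parts and gives each element of these parts a label from $\F$. A transversal violates the link if its two labels differ. A solution is a transversal that violates no link. For an integer $\kappa\ge1$, the system is $\kappa$-bounded if it has at most $\kappa d^2$ links, every part has at most $2^{\kappa d\ell}$ elements, and $2^\ell\ge(\kappa+2)d^2$.
\end{definition}

\begin{lemma}\label{lem::system}
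Fix $\kappa$. Given a $\kappa$-bounded system with $d\ge2$, put $B=(\kappa+2)d\ell$. In randomized time $2^{O(B)}$ one can construct a matrix with fewer than $2^B$ columns and $O(d^2B\log d)$ rows, each column being named by an element of a part, with the following properties. There is a family $\E$ of $d$-element sets of columns, each with the all-one sum, which the names put in bijection with the solutions. With probability at least $1/2$, every other set of at most $d$ columns is closed.
\end{lemma}
\begin{proof}
\textbf{Step 1: many violated links.} Give the links $\gamma$ distinct elements $a_\gamma\in\F$, and put $H_\gamma=(1,a_\gamma,\dots,a_\gamma^{d-1})$. Any $d$ of these vectors are linearly independent. Write $x_\gamma$ for the label of $x$ on the link $\gamma$. For $x\in V_i$ put $\sigma(x)=\sum x_\gamma H_\gamma$, summed over the links at $V_i$.

Replace each element $x$ by all pairs $(x,\tau)$ with $\tau\in\F^d$. Call $\tau$ the input of the pair and $\tau+\sigma(x)$ its output. Keep only pairs with input zero in $V_1$, and only pairs with output zero in $V_d$. For $i<d$ add $2d$ links between $V_i$ and $V_{i+1}$. They compare, symbol by symbol, the output in $V_i$ with the input in $V_{i+1}$, both encoded by a Reed--Solomon code of length $2d$ and dimension $d$.

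Consider a transversal. If some output differs from the next input, more than $d$ new links are violated. Otherwise the values of $\sigma$ add up to zero. This says that $\sum_\gamma e_\gamma H_\gamma=0$, where $e_\gamma$ is the sum of the two labels on the old link $\gamma$. The characteristic is two, so either no old link is violated or more than $d$ are.

Thus every transversal that is not a solution violates more than $d$ links. Each old solution extends to exactly one new solution, and there are no other new solutions. The pairs will be our columns, $(x,\tau)$ being named by $x$, and $\E$ will be the set of new solutions. There are at most $d2^{(\kappa+1)d\ell}<2^B$ columns and at most $(\kappa+2)d^2$ links. Extend the choice of distinct $a_\gamma\in\F$ to the new links.

\textbf{Step 2: rows for transversals.} Let $\F'$ be the extension of $\F$ of degree $\kappa+1$. Within each part, identify the columns $x$ with distinct polynomials $x(\cdot)$ over $\F'$ of degree less than $d$. By the greedy Gilbert--Varshamov construction, choose a code $\phi:\F'\to[4]^L$ with $L=O(\ell)$ and distance greater than $L/2$.

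Take a link $\gamma$ joining $V_i$ and $V_{i'}$, a part $V_j$, a position $\pi\in[L]$, and symbols $q,q',q''\in[4]$ with $q\ne q'$. For each such choice add a row in which a column $x$ is one if and only if at least one of the following holds:
\begin{itemize}
\item $x\in V_i$ and $\phi(x_\gamma)_\pi\ne q$;
\item $x\in V_{i'}$ and $\phi(x_\gamma)_\pi\ne q'$;
\item $x\in V_j$ and $\phi(x(a_\gamma))_\pi\ne q''$.
\end{itemize}
There are $O(d^3\ell)=O(d^2B)$ such rows. A solution has a one in each of them, since its two labels agree and $q\ne q'$.

Let $S$ be a transversal that is not a solution. Take $x\in V_j\setminus S$, and let $y$ be the column of $S$ in $V_j$. More than $d$ links are violated, so one of them has $x(a_\gamma)\ne y(a_\gamma)$. The distance of $\phi$ exceeds $L/2$. Hence at some position $\pi$ the encodings of these two values differ, and so do the encodings of the two labels of $S$ on $\gamma$. Choose $q,q',q''$ to be the symbols of $S$ at this position. In the resulting row $S$ is zero and $x$ is one. So $S$ is closed.

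\textbf{Step 3: rows for the other sets.} Add one indicator row for each part. For every $\nu\in\{1,2,4,\dots\}$ with $\nu\le d$, divide the parts into $\lceil d/\nu\rceil$ groups of at most $\nu$ parts. For every $i\in[d]$, every $\nu$ and every group $G$ of this division, add $66\nu B$ rows. In these rows the columns of $V_i$ are one, the other columns of $G$ are one independently with probability $1/(3\nu+1)$, and all remaining entries are zero. This adds $O(d^2B\log d)$ rows, and every transversal has a one in each of them.

Let $S$ have at most $d$ columns and miss $k\ge1$ parts, and let $x\notin S$. If the part of $x$ is missed, its indicator row shows that $x$ is not covered. Otherwise choose $\nu$ with $\nu\le k<2\nu$ and a set $I$ of $\nu$ missed parts. Let $G$ be the group containing $x$ in the division for $\nu$. The set $S$ meets $d-k$ parts, so it has at most $\nu+k\le3\nu$ columns in $G$.

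Consider the $66\nu^2B$ rows that belong to $G$ and to the parts in $I$. In each of them, independently, $S$ is zero and $x$ is one with probability at least $1/(e(3\nu+1))\ge1/(11\nu)$. So no such row exists with probability at most $e^{-6\nu B}$. For a given $\nu$, this event depends only on $I$, $x$ and the columns of $S$ in $G$. There are at most $2^{\nu B}\cdot2^B\cdot2^{3\nu B}\le2^{5\nu B}$ choices of these. The total failure probability is at most $\sum_\nu2^{-\nu B}\le1/2$.
\end{proof}

Circuits below have fan-in at most two. Inputs count as gates, and the outputs are distinct gates.

\begin{theorem}\label{th::circuit}
There is an absolute constant $K$ with the following property. Let $d\ge2$ and $s\ge Kd^3$. Suppose that a circuit with at most $s$ gates recognizes a set $X$ of binary strings and computes a function $f$ that is injective on $X$. Then there is a $d$-union-free code with
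$$\log n\le K\,\frac{s\log d}d,\qquad t\le Kd^2\log n,$$
and a vector $\rr_0$, such that for every $x\in X$ the vector $(f(x),\rr_0)$ is the outcome of $d$ columns. Each of these columns is marked with some bits of the input, and together their marks give $x$.
\end{theorem}
\begin{proof}
By inserting copy gates, make the fan-out at most two while keeping $O(s)$ gates. Divide the gates into $d$ groups of size $O(s/d)$. An element of $V_i$ assigns values to the gates of the $i$-th group and to the wires entering them. We require that every non-input gate is evaluated correctly, that every wire inside the group carries the value of its source, and that the accepting gate equals one if it lies in the group.

Put $\ell=\lceil s/d^2\rceil$. For each pair of groups, cut the wires between them into as few bundles of at most $\ell$ wires as possible. Each bundle is a link, whose labels are the values that the two groups assign to its wires. There are $O(s/\ell+d^2)=O(d^2)$ links, and $|V_i|\le2^{O(d\ell)}$. Since $\ell\ge Kd$, for large $K$ the system is $\kappa$-bounded with an absolute constant $\kappa$. Its solutions correspond bijectively to the elements of $X$.

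Apply Lemma~\ref{lem::system}, where now $B=O(s/d)$. For each output gate of $f$, add a row whose ones are the columns that assign one to this gate. These rows number at most $s=O(dB)$, and they keep closed sets closed. On them, the member of $\E$ corresponding to $x$ has the sum $f(x)$. By injectivity and Proposition~\ref{pr::criterion}, the matrix is $d$-union-free.

For every $N>d$, a $d$-disjunctive code with $N$ columns and $O(d^2\log N)$ rows can be constructed in time polynomial in $N$~\cite{PR}. Take the direct sum with such a code for $N=2^{B\lceil\log d\rceil}$. Then $N\le n\le2N$ and $t=O(d^2\log N)$, as required.
\end{proof}

The hypothesis in part (a) below is a randomized form of the weakened hypothesis now used in place of the Exponential Time Hypothesis; see~\cite{SH}. In (a) and (b), a decoder is a single algorithm for all $d$.

\begin{corollary}\label{cor}
The following hold for an absolute constant $K$.

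(a) Suppose that for no $\gamma>0$ can a randomized algorithm solve 3-SAT with $s$ clauses in time $2^{O(s^{1-\gamma})}$. Then for no $a>0$ and $\gamma\in(0,1)$ do the codes with $t\le Kd^2\log n$ have a decoder with running time $O(2^{d^a}n^{d^{1-\gamma}})$.

(b) Suppose that $k$-Clique has no randomized fixed-parameter algorithm. Then for no computable function $g$ do the codes with $t\le Kd^2\log d\log n$ have a decoder with running time $g(d)n^{O(1)}$.

(c) Suppose that there are injective functions $f_s$ with circuits of size $s$ whose inversion needs circuits of size $2^{s^{1-o(1)}}$. Then there is a fixed sequence of $d$-union-free codes, with $d\to\infty$ and $t\le Kd^2\log n$, for which every circuit mapping outcomes to defective sets has size at least $n^{d^{1-o(1)}}$.
\end{corollary}
\begin{proof}
(a) A formula with $s$ clauses is checked by a circuit of size $O(s)$. Form its agreement system as above, with $d=\lfloor s^{1/(a+4)}\rfloor$, and thin the parts as in Lemma~\ref{lem::thin}(b). If the formula is satisfiable, exactly one solution survives with probability $s^{-O(d)}$. Lemma~\ref{lem::system} and the same direct sum then give, with probability at least $1/2$, a $d$-union-free code with $\log n=O(s\log d/d)$. The outcome of the solution is known, and decoding it gives a satisfying assignment. With $s^{O(d)}$ trials, the logarithm of the running time is
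$$O\big(d\log s+d^a+sd^{-\gamma}\log d\big)=O(s^{1-\gamma'})$$
for some $\gamma'>0$.

(b) Let $k\ge3$, and let the graph have $M$ vertices. Take $d=\binom k2$ parts, one for each pair $i<j$ in $[k]$. Each part consists of all ordered edges, read as images of $i$ and $j$. For every $i$, arrange the parts involving $i$ in a path, and require neighbours to agree on the image of $i$. Each of these at most $2d$ requirements is expressed by $d$ links with $\ell=\lceil(\log M)/d\rceil$. The solutions are the ordered $k$-cliques.

The system is $2$-bounded unless $M$ is bounded in terms of $k$, in which case we use exhaustive search. Proceed as in (a), but take $N=2^B$ in the direct sum. Then $n=2^{O(d)}M^{O(1)}$ and $t=O(d^2\log d\log n)$. The number of trials is $(\log M)^{O(d)}$, which is at most $M$ times a computable function of $k$.

(c) Apply Theorem~\ref{th::circuit} with $d=\lfloor s^{1/4}\rfloor$. A decoding circuit of size $Z$, followed by a table of the marks, inverts $f_s$ with $Z+n^{O(1)}$ gates. Since $\log n=O(s^{3/4}\log s)$, we get $\log Z\ge s^{1-o(1)}\ge d^{1-o(1)}\log n$.
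\end{proof}

For a fixed code, some assumption about injective functions cannot be avoided, because a code that is hard to decode is itself a hard injective function. In the polynomial-time setting this becomes an equivalence. Recall that UP is the class of NP languages having a verifier with at most one witness for each input. Its connection with injective one-way functions is due to Grollmann and Selman~\cite{GrS}. Call a sequence of $d_s$-union-free codes $C_s$ \textit{explicit} if $C_s$ and $d_s$ can be computed in time polynomial in $s$.

\begin{theorem}\label{th::up}
Every explicit sequence of union-free codes can be decoded deterministically in time polynomial in $s$ if and only if $\mathrm P=\mathrm{UP}$. This remains true if only sequences with $n\ge d^3$ and $t=O(d^2)$ are considered.
\end{theorem}
\begin{proof}
Consider the triples $(1^s,\rr,j)$ such that $\rr$ is an outcome of $C_s$ whose defective set contains $j$. They form a language in UP, with the defective set as the witness. So $\mathrm P=\mathrm{UP}$ gives a polynomial-time decoder.

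Conversely, take a language in UP and the circuit that verifies witnesses for inputs of length $s$. Its accepting computations are the satisfying assignments of a 3-CNF formula with one variable for each gate. Let there be $d$ variables; the number of clauses is $O(d)$.

The columns are the $2d$ literals. Start with one row for each clause and one row for each pair of opposite literals, with ones in the literals concerned. Replace every row by $2d$ copies, and set the $j$-th entry of the $j$-th copy to one. A set of at most $d$ literals that is not a satisfying assignment vanishes on some initial row. The copies of that row show that the set is closed.

Add $s$ rows, each having a single one in the positive literal of an input bit. Distinct satisfying assignments have distinct inputs, so the matrix is $d$-union-free by Proposition~\ref{pr::criterion}. Decoding $(1,\dots,1,x)$ and checking the answer decides whether $x$ is in the language. The matrix has $O(d^2)$ rows. Finally, take the direct sum with the Kautz--Singleton code~\cite{KS} given by the polynomials of degree at most two over a prime field of size $q\in(2d,4d]$. That code is $d$-disjunctive and has $q^2$ rows and $q^3$ columns.
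\end{proof}

\section{Conclusion}\label{sec::conclusion}
For every fixed $d$, decoding arbitrary union-free codes of positive rate has the same randomized time exponent as set cover on a logarithmic universe. Under the hypotheses of Corollary~\ref{cor}, decoding remains hard for codes with the best known order of length, and for fixed codes. In this sense an additional condition, such as the one in~\cite{Vor}, is needed for fast decoding.

Our results do not show that such a condition must lower the rate. It is still open whether union-free codes with fast decoding attain the optimal rate for every $d$. It would also be interesting to remove the factor $\log d$ from Theorem~\ref{th::circuit}, and to replace approximate covering by exact covering in Theorem~\ref{th::short}.

\begin{thebibliography}{99}
\bibitem{Dor} R.~Dorfman, ``The detection of defective members of large populations,'' \emph{Ann. Math. Statist.}, vol.~14, pp.~436--440, 1943.
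\bibitem{KS} W.~Kautz and R.~Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~10, pp.~363--377, 1964.
\bibitem{DR} A.~G. D'yachkov and V.~V. Rykov, ``Bounds on the length of disjunctive codes,'' \emph{Probl. Peredachi Inf.}, vol.~18, no.~3, pp.~7--13, 1982.
\bibitem{Fan} J.~Fan, H.-L. Fu, Y.~Gu, Y.~Miao, and M.~Shigeno, ``Strongly separable matrices for nonadaptive combinatorial group testing,'' \emph{Discrete Appl. Math.}, vol.~291, pp.~180--187, 2021.
\bibitem{Vor} I.~Vorobyev, ``Fast decoding of union-free codes,'' arXiv:2108.13359, 2021.
\bibitem{INR} P.~Indyk, H.~Q. Ngo, and A.~Rudra, ``Efficiently decodable non-adaptive group testing,'' in \emph{Proc. SODA}, 2010.
\bibitem{CN} M.~Cheraghchi and V.~Nakos, ``Combinatorial group testing and sparse recovery schemes with near-optimal decoding time,'' arXiv:2006.08420, 2020.
\bibitem{GPV} D.~Goshkoder, N.~Polyanskii, and I.~Vorobyev, ``Improved probabilistic lower bounds for separable matrices,'' arXiv:2401.16540, 2024.
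\bibitem{DK} D.-Z. Du and K.-I Ko, ``Some completeness results on decision trees and group testing,'' \emph{SIAM J. Algebraic Discrete Methods}, vol.~8, no.~4, 1987.
\bibitem{OAI} OpenAI, ``The Exponential Time Hypothesis is false,'' preprint, October 2026.
\bibitem{SH} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch, ``ETH is dead, long live SH,'' arXiv:2611.02650, 2026.
\bibitem{VV} L.~Valiant and V.~Vazirani, ``NP is as easy as detecting unique solutions,'' \emph{Theoret. Comput. Sci.}, vol.~47, pp.~85--93, 1986.
\bibitem{Wil} R.~Williams, ``A new algorithm for optimal 2-constraint satisfaction and its implications,'' \emph{Theoret. Comput. Sci.}, vol.~348, pp.~357--365, 2005.
\bibitem{PW} M.~P\u{a}tra\c{s}cu and R.~Williams, ``On the possibility of faster SAT algorithms,'' in \emph{Proc. SODA}, 2010.
\bibitem{ARW} A.~Abboud, A.~Rubinstein, and R.~Williams, ``Distributed PCP theorems for hardness of approximation in P,'' in \emph{Proc. FOCS}, 2017.
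\bibitem{Rub} A.~Rubinstein, ``Hardness of approximate nearest neighbor search,'' in \emph{Proc. STOC}, 2018.
\bibitem{KLM} Karthik C.~S., B.~Laekhanukit, and P.~Manurangsi, ``On the parameterized complexity of approximating dominating set,'' \emph{J. ACM}, vol.~66, no.~5, 2019.
\bibitem{AWY} A.~Abboud, R.~Williams, and H.~Yu, ``More applications of the polynomial method to algorithm design,'' in \emph{Proc. SODA}, 2015.
\bibitem{GS} A.~Garcia and H.~Stichtenoth, ``On the asymptotic behaviour of some towers of function fields over finite fields,'' \emph{J. Number Theory}, vol.~61, pp.~248--273, 1996.
\bibitem{Shum} K.~Shum, I.~Aleshnikov, P.~V. Kumar, H.~Stichtenoth, and V.~Deolalikar, ``A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert--Varshamov bound,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, pp.~2225--2241, 2001.
\bibitem{PR} E.~Porat and A.~Rothschild, ``Explicit nonadaptive combinatorial group testing schemes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, pp.~7982--7989, 2011.
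\bibitem{GrS} J.~Grollmann and A.~Selman, ``Complexity measures for public-key cryptosystems,'' \emph{SIAM J. Comput.}, vol.~17, pp.~309--335, 1988.
\end{thebibliography}
\end{document}
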